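# Robust Gaussian Process Regression with Integer Outliers: The Exact Threshold for GPS Signal Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

High precision positioning uses carrier phases, which are known only up to whole cycles. When the cycle counts are resolved wrongly, a Gaussian process model of the ionosphere is trained on outliers. We determine when such outliers can be removed exactly. In our model a stationary Gaussian field on a grid is multiplied by known gains, and an adaptive adversary adds an arbitrary integer to every observation. The gains are independent and have a density, which may be arbitrarily concentrated.

Let $\sigma$ be the one-step prediction error of the field. For every kernel whose log-spectrum is sufficiently spread, in every dimension, we prove an all-or-nothing transition at $\sigma=1/\sqrt{2\pi e}\approx0.242$ cycles. Below it, integer least squares restores almost every observation exactly, without clean data. Above it, every estimator is far from the truth at almost every site. Thus the classical volume bound for ambiguity resolution is attained.

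For smooth decreasing spectra, a polynomial-time algorithm restores all observations up to the same threshold from a vanishing fraction of clean data. For the Gaussian kernel with typical parameters, the threshold also governs sequential tracking when all gains equal one.

## 1 Introduction

Centimeter positioning rests on the carrier phase of the GPS signal. A receiver measures this phase very precisely, but it does not measure the number of whole cycles. That integer, called the ambiguity, must be inferred in the presence of an ionospheric delay of many cycles.

Lin et al. [1] learn the delay by Gaussian process (GP) regression on a grid of ground stations. After ambiguity resolution, their consistency tests mark 20% to 40% of the data as noisy. Their Filter-Reweight-Retrain method recycles part of this noisy set by treating its errors as independent, symmetric and heavy-tailed. The ideal they describe is a consistent method that tolerates a corruption rate near one under an adaptive adversary. For arbitrary real outliers this is impossible.

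However, they trace their outliers to a specific cause: wrong integers. An observation with a wrong integer still has the right fractional part. If the integer can be found, the observation becomes a clean one. We therefore ask: *for which Gaussian processes can the noisy set be repaired?*

A necessary condition is classical. For $m$ ambiguities with covariance $\Sigma$, the ambiguity dilution of precision (ADOP) is $(\det\Sigma)^{1/2m}$. A volume argument shows that resolving all ambiguities fails for large $m$ if the ADOP stays a fixed amount above
$$\sigma_*=(2\pi e)^{-1/2}.$$
Designed or fully random lattices reach this limit, but here the lattice is dictated by the kernel. We show that the limit is reached nevertheless.

- **Threshold (Theorem 4).** After an arbitrarily small random perturbation of the gains, $\sigma_*$ is the threshold for every stationary field with large spectral spread. No smoothness, Markov property or correlation decay is assumed, and all observations may be corrupted.
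- **Algorithm (Theorem 6).** For smooth decreasing spectra, Predict-Repair-Retrain recovers every integer up to $\sigma_*$ in polynomial time. The retrained GP then equals the GP trained on uncorrupted data.
- **Unit gains (Theorem 7).** For the Gaussian kernel used in [1], with typical parameters, $\sigma_*$ is the threshold for tracking even without the perturbation.

Section 2 reviews earlier work. Section 3 gives the model and the algorithm, and Section 4 analyzes them. Section 5 treats the Gaussian kernel, and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Related Work

Integer least squares and the LAMBDA method are the standard tools for ambiguity resolution [2]. Hassibi and Boyd [3] and Teunissen [4] bounded the success rate from above in terms of the ADOP. In practice an ADOP below about 0.12 cycles is taken to indicate success [5]. Sequential rounding, after any integer decorrelation, succeeds with probability at most $(2\Phi(1/(2\,\mathrm{ADOP}))-1)^m$, where $\Phi$ is the normal distribution function [4]. It therefore needs an ADOP of order $1/\sqrt{\log m}$ or less.

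The same problem appears as unwrapping of modulo samples. Ordentlich et al. [6] analyzed prediction followed by rounding for stationary Gaussian processes, where the error probability vanishes only if $\sigma\to0$. Boufounos [7] studied modulo measurements of random projections. Fanuel and Tyagi [8] treated functions that vary slowly between neighboring samples. Garban and Sepúlveda [9] proved that the planar Gaussian free field can be reconstructed modulo one at low temperature and not at high temperature, without locating the transition.

In coding theory $\sigma_*$ is the Poltyrev limit [10]. It is attained by random lattices [11] and by constructions such as polar lattices [12]. Signal codes [13] are convolutional lattices that approach capacity in simulations. For arbitrary lattices, the reverse Minkowski theorem [14] controls Gaussian sums by determinants, but it loses a factor logarithmic in the dimension.

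Robust regression tolerates a corruption rate near one when the outliers are oblivious [15], at a cost in accuracy. Our outliers are adaptive but integral, and they are removed exactly.

To our knowledge, no earlier result locates the unwrapping threshold for a general class of Gaussian fields. We borrow averaging over lattices from [10, 11], coordinatewise randomization of a fixed code from Thommesen [16], and look-ahead decoding from the theory of tree codes [17]. The main new step is a determinant inequality (Lemma 2). Together with a sumset inequality, it shows that only $e^{\zeta m}$ of the $2^m$ error supports matter, with $\zeta$ small uniformly over kernels.

## 3 The Model and Algorithm

Subsection 3.1 describes the observations, and Subsection 3.2 gives the estimators.

### 3.1 Carrier Phases on a Receiver Grid

Let $X=(X_i)_{i\in\mathbb Z^d}$ be a centered stationary Gaussian field, representing delay plus receiver noise in cycles. Its spectral density $S$ is even, measurable, and bounded away from zero and infinity. Integrals over $\mathbb T^d=[-\pi,\pi]^d$ use the uniform probability measure. Define
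$$\sigma=\exp\Big(\frac12\int\log S\Big),\qquad V=\int\big|\log S-\log\sigma^2\big| .$$
The *spectral spread* $V$ does not change when $X$ is rescaled. It is large in the high precision regime: if $S\le\varepsilon^2$ on a fraction $\rho$ of the frequencies, then $V\ge2\rho\log(\sigma^2/\varepsilon^2)$.

The noisy set is $W=\{1,\dots,N\}^d$, and $m=N^d$. We observe
$$y_i=a_iX_i+z_i,\qquad z_i\in\mathbb Z,\quad i\in W .$$
The integers $z_i$ may depend arbitrarily on $X$ and $a$. The gains $a_i$ are known and play the role of slant factors. They are i.i.d. and independent of $X$, with a Riemann integrable density $q$ supported in $[a_-,a_+]\subset(0,\infty)$. We choose units so that $\mathbb E\log a_i=0$. For example, $\log a_i$ may be uniform on $[-10^{-9},10^{-9}]$.

This is an idealization of the system in [1], with one frequency, a known kernel and no clock terms.

Let $Q$ and $p$ be the covariance and density of $X_W$. Let $P$ be the convolution operator on $\ell^2(\mathbb Z^d)$ with symbol $1/S$. A subscript $T$ on a matrix denotes its principal submatrix, and $I_U$ is the coordinate projection onto $U$. Put $\alpha_T=\sum_{i\in T}\log a_i$.

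We use Szegő's theorem in $d$ dimensions [18]: if a symbol $f$ is bounded away from zero and infinity, its Toeplitz matrix on $W$ has log-determinant $m\int\log f+o(m)$. In particular, the ADOP of $(a_iX_i)_{i\in W}$ tends to $\sigma$.

### 3.2 Predict-Repair-Retrain Algorithm

Call the elements of
$$\Lambda=\{v\in\mathbb R^W:\ a_iv_i\in\mathbb Z\text{ for all }i\}$$
*slips*. Whatever the adversary does, the data determine the coset $X_W+\Lambda$. *Integer least squares* (ILS) returns a point of this coset that maximizes $p$.

Our efficient algorithm also uses a clean set $\partial W$, on which $X$ is observed. It consists of the $n$ sites outside $W$ within $\ell_\infty$ distance $D$ of $W$. Let $\mathbf e=(0,\dots,0,1)$.

> **Algorithm 1: Predict-Repair-Retrain**
>
> **Input:** the clean set, the noisy set, and a look-ahead $s$.
>
> For each $i\in W$ in lexicographic order:
> 1. *Predict.* Let $J=\{i,i+\mathbf e,\dots,i+(s-1)\mathbf e\}\cap W$. Compute the GP posterior $N(\mu,\Gamma^{-1})$ of $X_J$ given the current clean set.
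> 2. *Repair.* Enumerate the $x\in\mathbb R^J$ with $a_jx_j-y_j\in\mathbb Z$ for all $j$ and $(x-\mu)^\top\Gamma(x-\mu)\le2s$. Choose one that minimizes this form. Stop if there is none.
> 3. *Retrain.* Add the single value $x_i$ to the clean set.
>
> **Output:** the repaired values and the GP trained on them.

**Remark 1.** With $s=1$ the repair step is sequential rounding. The improvement comes from letting about $\log m$ later observations inform each decision.

## 4 Theoretical Analysis

The main result is Theorem 4. Its proof bounds the total likelihood of all slips, grouped by their support $T$, and uses three lemmas.

The first lemma replaces a sum over slips by a Gaussian integral. Small coordinates are not fully randomized by the gains, and they produce the sets $U$ below. Let $n_K(v)=\#\{i:0<|v_i|\le K\}$. The proof is in Appendix A.

**Lemma 1.** *For $\eta>0$ and $K\ge0$ there is $C=C(\eta,K,q)\ge1$ such that, for every $T$, every positive definite $\Gamma$ on $\mathbb R^T$ and every $b\in\mathbb R^T$,*
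$$\mathbb E\sum_{\substack{v\in\Lambda\\ \operatorname{supp}v=T}}e^{n_K(v)-\alpha_T}\,e^{-\frac12(v+b)^\top\Gamma(v+b)}\le(\sqrt{2\pi}\,e^\eta)^{|T|}\sum_{U\subseteq T}\frac{C^{|U|}}{\sqrt{\det(\Gamma+I_U)}} .$$

Next we bound these determinants. For $U\subseteq T\subseteq W$ define
$$\Delta(T,U)=\log\det(P_T+I_U)+|T|\log\sigma^2 .$$
We measure the boundary of $T$ by
$$\operatorname{cut}(T)=\frac12\int|\hat1_T(t)|^2\,\delta(t)\,dt,\qquad\delta(t)=\int|\log S(\theta+t)-\log S(\theta)|\,d\theta ,$$
where $\hat1_T$ is the Fourier series of the indicator of $T$. The next lemma is proved in Appendix B.

**Lemma 2.** *For all $U\subseteq T\subseteq W$,*
$$\Delta(T,U)\ge\max\Big\{0,\ \ \operatorname{cut}(T)-|T|,\ \ \frac{|U|}2\int(\log S)_+-|T|\Big\}.$$
*Moreover, for fixed $S$ and uniformly in $T$ and $U$,*
$$\log\det\big((Q^{-1})_T+I_U\big)\ge\log\det(P_T+I_U)-o(m).$$

Thus a large boundary is expensive, and so is a large number of small coordinates. The third lemma says that few supports have a small boundary. It is proved in Appendix C.

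**Lemma 3.** *For $B,\zeta>0$ there is $M=M(B,\zeta)$ such that, if $V\ge M$, at most $e^{\zeta m}$ sets $T\subseteq W$ satisfy $\operatorname{cut}(T)\le Bm$.*

**Theorem 4.** *Fix $q$, $\gamma,\beta\in(0,1]$ and $K>0$. There are $M,c>0$, depending only on these, such that the following holds for every $d$, every $S$ with $V\ge M$, and all $N$ large enough in terms of $S$ and the fixed parameters.*

*(a) Suppose $\sigma\le e^{-\gamma}\sigma_*$. With probability at least $1-e^{-cm}$, for every choice of the integers $z_i$, ILS returns $X_i$ exactly at all but $\beta m$ sites.*

*(b) Suppose $\sigma\ge e^{\gamma}\sigma_*$ and $z_i=-\lfloor a_iX_i\rfloor$. Then every estimator $\hat x(y,a)$ satisfies*
$$\mathbb E\,\#\{i:|\hat x_i-X_i|\le K\}\le\beta m .$$

*Proof.* We write $X$ for $X_W$.

**Step 1: the total likelihood of slips.** Fix $\eta\in(0,1]$ and suppose $|\log(\sigma/\sigma_*)|\le1$. We claim that if $V$ is large in terms of $\eta,K,q$, and $N$ is large, then with probability at least $1-e^{-cm}$,
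$$\sum_{v\in\Lambda}\frac{p(X+v)}{p(X)}\Big(\frac{\sigma_*}{\sigma}\Big)^{|\operatorname{supp}v|}e^{n_{2K}(v)}\le e^{7\eta m}.\tag{1}$$

Let $G_T$ be the part of this sum with support $T\ne\emptyset$. Put
$$b=X_T-\mathbb E[X_T\mid X_{W\setminus T}],\qquad\chi_T=b^\top(Q^{-1})_Tb .$$
Then $\chi_T$ is chi-squared with $|T|$ degrees of freedom, and $\chi_T\le\chi_W$. For $v$ supported on $T$,
$$\frac{p(X+v)}{p(X)}=\exp\Big(\frac{\chi_T}2-\frac12(v+b)^\top(Q^{-1})_T(v+b)\Big).$$
Write $G_T=e^{\xi_T}G_T'$, where $\xi_T=(\chi_T-|T|)/2+\alpha_T$. Apply Lemma 1 conditionally on $X$, and then the last part of Lemma 2. Since $\sqrt{2\pi e}\,\sigma_*=1$, for large $N$ we get
$$\mathbb EG_T'\le e^{2\eta m}\sum_{U\subseteq T}C^{|U|}e^{-\Delta(T,U)/2}.\tag{2}$$

First consider the sets with $\operatorname{cut}(T)>Bm$. By Lemma 2, the sum of (2) over these sets is at most $e^{2m}(3C)^me^{-(B-1)m/2}$. The event $\chi_W\le2m$ fails with exponentially small probability, and on it $\xi_T\le m(1+\log a_+)$ for all $T$. Choose $B$ large in terms of $C$ and $a_+$. By Markov's inequality, these sets contribute at most $1$ to (1), except with exponentially small probability.

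Now consider the sets with $\operatorname{cut}(T)\le Bm$. Each $\xi_T$ is distributed as a sum of at most $m$ i.i.d. centered variables whose moment generating function is finite near zero. Hence
$$\Pr(\xi_T>\eta m)\le e^{-c_0m},\qquad c_0=c_0(\eta,q)>0 .$$
Apply Lemma 3 with $\zeta=\min(\eta,c_0/2)$. There are at most $e^{\eta m}$ such sets, and all of them have $\xi_T\le\eta m$ with probability at least $1-e^{-c_0m/2}$.

Since $|\log\sigma^2|\le5$, we have $\int(\log S)_+\ge V/2-5\ge V/4$ for $V\ge20$. A convex combination of the first and third bounds in Lemma 2 gives $\Delta(T,U)\ge\eta(|U|V/8-m)$. For large $V$ it follows that
$$\sum_{U\subseteq T}C^{|U|}e^{-\Delta(T,U)/2}\le e^{\eta m/2}\big(1+Ce^{-\eta V/16}\big)^m\le e^{\eta m}.$$
So the sum of $G'_T$ over these sets has mean at most $e^{4\eta m}$. It is at most $e^{5\eta m}$ with probability at least $1-e^{-\eta m}$. Adding the two classes and the term $v=0$ gives at most $e^{6\eta m}+2$. This proves (1).

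**Step 2: below the threshold.** Let $\sigma=e^{-\gamma}\sigma_*$ and $\eta=\gamma\beta/7$. By (1), every slip with $p(X+v)\ge p(X)$ satisfies $|\operatorname{supp}v|\le\beta m$. The error of ILS is such a slip.

For smaller $\sigma$, write $X=tX^\circ$, where $t\le1$ and $X^\circ$ has prediction error $e^{-\gamma}\sigma_*$. In the inner product given by $Q^{-1}$, the condition $p(X+v)\ge p(X)$ reads
$$2t\langle X^\circ,v\rangle+\|v\|^2\le0 .$$
This implies the same inequality with $t=1$, so the previous case applies.

**Step 3: above the threshold.** It suffices to treat $\sigma=e^\gamma\sigma_*$. Indeed, a field with larger $\sigma$ is $X^\circ+X^1$, where $X^\circ$ is a rescaled copy with prediction error $e^\gamma\sigma_*$ and $X^1$ is independent. An estimator for the sum yields one for $X^\circ$: simulate $X^1$, add $a_iX_i^1$ to the data modulo one, and subtract $X^1$ from the output.

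Given $a$, the data $y\in[0,1)^W$ have a density. Its value at the observed point is $e^{-\alpha_W}\sum_vp(X+v)$. The cube has volume one, so this value is below $e^{-\eta m}$ with probability at most $e^{-\eta m}$. By Szegő's theorem and the law of large numbers, $p(X)\le e^{(\eta-\gamma)m}$ and $\alpha_W\ge-\eta m$ with probability $1-o(1)$. Therefore, with probability $1-o(1)$,
$$\sum_{v\in\Lambda}\frac{p(X+v)}{p(X)}\ge e^{(\gamma-3\eta)m}.\tag{3}$$

Let $r=\beta^2/2$ and $\eta=\gamma r/11$. Call $v$ *near* if $|v_i|\le2K$ for at least $rm$ sites. For such $v$,
$$\gamma|\operatorname{supp}v|-n_{2K}(v)\le\gamma(1-r)m .$$
By (1), the near slips contribute at most $e^{(7\eta+\gamma(1-r))m}$ to the sum in (3). This is a fraction at most $e^{-\eta m}$ of that sum.

Let $X'$ be a second, conditionally independent sample from the posterior. Given $(X,a)$, the law of $X'-X$ on $\Lambda$ is proportional to $p(X+v)$. Hence $X'-X$ is near with probability $o(1)$. Put $\pi_i=\Pr(|\hat x_i-X_i|\le K\mid y,a)$. Then
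$$\Big(\frac1m\sum_i\mathbb E\pi_i\Big)^2\le\frac1m\sum_i\mathbb E\pi_i^2\le\frac1m\sum_i\Pr(|X_i-X_i'|\le2K)\le r+o(1)\le\beta^2 .\qquad\blacksquare$$

The bound $M$ does not depend on the kernel. For fixed $S$, we can also run ILS separately on tiles of a fixed large size. This gives an expected error fraction at most $2\beta$ in time linear in $m$, with a constant depending on $S$.

Neither hypothesis of Theorem 4 can be dropped.

- **The spread must be large.** White noise has $V=0$, and each site is misread with a probability bounded away from zero.
- **The gains must be perturbed.** Take $d=1$, $a_i\equiv1$ and $S=u^2|1-e^{\mathrm i\theta}|^{2k}+\varepsilon$. As $\varepsilon\to0$, we have $\sigma\to u$, while $V$ tends to a positive constant times $k$. The coefficients of $(1-x)^k$ form a slip $v$ with $v^\top Q^{-1}v\le v^\top Pv\le u^{-2}$. No estimator based on fractional parts is right for both $X$ and $X+v$ at a site where $v_i\ne0$. The two-point testing bound gives error probability at least $\Phi(-1/(2u))$ at each such site. Translates of $v$ cover $W$, so this error rate persists however large $V$ is.

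We now turn to Algorithm 1. Call $S$ *regular* if $\log S$ is smooth and $S$ is nonincreasing in $\theta_d\in[0,\pi]$. Put
$$L=\sup|\nabla\log S|,\qquad c_k=\int\log S(\theta)\cos(k\theta_d)\,d\theta,\qquad\tau=c_1 .$$
Define $A_0=1,A_1,A_2,\dots$ by
$$A(x)=\sum_{l\ge0}A_lx^l=\exp\Big(-\sum_{k\ge1}c_kx^k\Big).\tag{4}$$
The next lemma is a local counterpart of Lemma 2. It is proved in Appendix D.

**Lemma 5.** *Let $S$ be regular, $\gamma\in(0,1]$ and $\sigma\le e^{-\gamma}\sigma_*$. Suppose $\tau\ge\max(49,4s^2)$ and $D\ge C_dL^2/\gamma^2$, where $C_d$ depends only on $d$. Put $\sigma_0=e^{-\gamma/2}\sigma_*$. At any step of Algorithm 1, number the sites of $J$ as $1,\dots,|J|$. Then for $1\in T\subseteq J$ and $U\subseteq T$,*
$$\det(\Gamma_T+I_U)^{-1/2}\le\sigma_0^{|T|}\,\tau^{-(s-|T|+|U\setminus\{1\}|)/4}.$$
*Under $N(\mu,\Gamma^{-1})$, each coordinate has variance at most $\sigma_0^2$ given the earlier ones.*

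**Theorem 6.** *Fix $q$, $d$ and $\gamma\in(0,1]$. There is a constant $C_1$ such that the following holds for all regular $S$ and all $m\ge2$.*

*(a) Let $s=\lceil C_1\log m\rceil$. Suppose $\sigma\le e^{-\gamma}\sigma_*$, $D\ge C_1L^2$ and $\tau\ge4s^2$. With probability at least $1-1/m$, Algorithm 1 recovers all of $X_W$, for every choice of the $z_i$. It uses $(m+n)^{O(1)}$ arithmetic and rounding operations, with constants independent of $S$.*

*(b) Suppose $m\to\infty$, $nL=o(m)$, $\sigma\ge e^\gamma\sigma_*$ and $z_i=-\lfloor a_iX_i\rfloor$. Then every method recovers $X_W$ with probability $o(1)$, even with the clean set.*

*Proof.* (a) By a union bound over the first error, it suffices to analyze one step with the true earlier values supplied. Then $\mu$ and $\Gamma$ do not depend on the gains. If $|J|<s$, introduce extra independent gains so that $\alpha_{\{1,\dots,s\}}$ is defined.

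Let $\eta=\gamma/20$, $b=X_J-\mu$ and $\chi=b^\top\Gamma b$. By Chernoff's bound, the event
$$\chi\le(1+\eta)s,\qquad\alpha_{\{1,\dots,s\}}\le\eta s\tag{5}$$
fails with probability at most $2e^{-c's}$, where $c'=c'(\gamma,q)>0$. On this event the true vector is among the candidates, and
$$\alpha_T\le\eta s+(s-|T|)\log(1/a_-)\quad\text{for all }T .$$

An error then requires a slip with support $T\ni1$ and $(v+b)^\top\Gamma(v+b)\le\chi$. Completing the square shows that the left side is at least $(v+b')^\top\Gamma_T(v+b')$, for some $b'$ depending only on $b$ and $T$. By Markov's inequality and Lemmas 1 and 5, the probability of an error together with (5) is at most
$$e^{(1+\eta)s/2+\eta s}\sum_{T\ni1}a_-^{-(s-|T|)}\big(\sqrt{2\pi}\,e^\eta\sigma_0\big)^{|T|}\sum_{U\subseteq T}C^{|U|}\tau^{-(s-|T|+|U\setminus\{1\}|)/4}.$$
Each index $2,\dots,s$ lies outside $T$, in $T\setminus U$, or in $U$. Summing over these three choices and using $\sqrt{2\pi e}\,\sigma_0=e^{-\gamma/2}$ bounds the expression by
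$$(1+C)\,e^{(5\eta/2-\gamma/2)s}\big(1+C'\tau^{-1/4}\big)^s,\qquad C'=C'(\gamma,q).$$
For large $C_1$, the condition $\tau\ge4s^2$ gives $\tau\ge49$ and $C'\tau^{-1/4}\le\gamma/8$. The bound is then at most $(1+C)e^{-\gamma s/4}$. Enlarging $C_1$ makes the total error probability per step at most $m^{-2}$.

For the running time, enumerate the candidates one coordinate at a time, as in [19]. The quadratic form is a sum of squared standardized prediction errors, and each prediction variance is at most $1$ by Lemma 5. For any $u$,
$$\sum_{z\in\mathbb Z}e^{-(z/a_j-u)^2/2}\le1+a_+\sqrt{2\pi}.$$
Hence at most $e^s(1+a_+\sqrt{2\pi})^j$ prefixes of length $j$ have partial sum at most $2s$. This is polynomial in $m$. The remaining work is linear algebra.

(b) The first bound of Lemma 2 holds for any finite set. Applied to $1/S$, it shows that the covariance of $X$ on $W\cup\partial W$ has determinant at least $\sigma^{2(m+n)}$. The covariance on $\partial W$ has determinant at most $(\sup S)^n$, and $\log\sup S\le\log\sigma^2+\pi\sqrt d\,L$. So the conditional covariance of $X_W$ has log-determinant at least $m\log\sigma^2-o(m)$.

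With probability $1-o(1)$, the conditional density at $X_W$ is therefore at most $e^{-\gamma m/2}$. The set of vectors that a method recovers contains at most one point of each coset of $\Lambda$. Its volume is thus at most $e^{-\alpha_W}$, which is below $e^{\gamma m/4}$ with probability $1-o(1)$. The claim follows. $\blacksquare$

Part (b) is the classical volume argument. It shows that the clean set in part (a) starts the algorithm without moving the threshold.

## 5 The Gaussian Kernel

Consider the kernel $\exp(-|x-x'|^2/\omega)$, the isotropic case of the kernel in [1], with white receiver noise of variance $\varepsilon^2$. By Poisson summation,
$$S_\omega(\theta)=\varepsilon^2\Big(1+\sum_{k\in\mathbb Z^d}e^{\omega(R^2-|\theta+2\pi k|^2)/4}\Big).$$
Here the signal amplitude is expressed through $R$, the frequency at which the signal meets the noise floor. Fix $R\in(0,\pi)$, let $\omega\to\infty$, and choose $\varepsilon$ so that $\sigma$ stays fixed.

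On $[-\pi,\pi]^d$ the sum of the terms with $k\ne0$ tends to zero uniformly. Hence
$$\log S_\omega=\log\varepsilon^2+\frac\omega4\,(R^2-|\theta|^2)_++r_\omega,\tag{6}$$
where $r_\omega$ is uniformly bounded and tends to zero almost everywhere. It follows that $V\asymp\tau\asymp\omega$. Differentiating the series gives $L=O(\omega)$. The sum over $k$ is a product of periodized Gaussians, each decreasing on $[0,\pi]$ by Jacobi's triple product, so $S_\omega$ is regular.

Theorem 4 therefore applies for all large $\omega$. Both parts of Theorem 6 apply with $D\asymp\omega^2$ and
$$\omega^4\le N\le e^{c\sqrt\omega},$$
for a small constant $c>0$. The clean fraction is $O(\omega^2/N)$, which tends to zero.

For this kernel, varying $\omega$ can partly replace the random gains. Set $a_i\equiv1$. Let $\operatorname{err}_s(\omega)$ be the probability that one step of Algorithm 1 fails when $|J|=s$ and the whole lexicographic past is known. This is the probability of a cycle slip during tracking.

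**Theorem 7.** *Let $a_i\equiv1$ and $\gamma\in(0,1]$.*

*(a) If $\sigma=e^{-\gamma}\sigma_*$, then for all $R$ outside a countable set and all $s$,*
$$\limsup_{\Omega\to\infty}\frac1\Omega\int_1^\Omega\operatorname{err}_s(\omega)\,d\omega\le7e^{-\gamma^2s/8}.$$

*(b) If $\sigma=e^\gamma\sigma_*$, then $\operatorname{err}_s(\omega)\ge c(\gamma)>0$ for all $R$, $s$ and $\omega$.*

*Proof.* (a) Let $\mathcal G$ be the multiplicative group of real polynomials with constant term $1$, taken modulo $x^s$. Let $\mathcal G_{\mathbb Z}$ be the subgroup with integer coefficients. Identify vectors in $\mathbb R^s$ with polynomials, and regard (4) as an element $A\in\mathcal G$.

By Step 1 of Appendix D, multiplication by $A$ turns $X_J-\mu$ into $\sigma w$, where $w\sim N(0,I_s)$. Splitting on the event $|w|^2\le(1+\gamma)s$ gives
$$\operatorname{err}_s\le e^{-\gamma^2s/8}+e^{(1+\gamma)s/2}\,\Theta(A),\qquad\Theta(A)=\mathbb E\sum_{v\in\mathbb Z^s,\ v_0\ne0}e^{-|\sigma w+Av|^2/2\sigma^2}.\tag{7}$$
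The function $\Theta$ is continuous and invariant under $\mathcal G_{\mathbb Z}$.

Haar measure on $\mathcal G/\mathcal G_{\mathbb Z}$ is obtained by taking $A_1,\dots,A_{s-1}$ independent and uniform on $[0,1)$. For $j\ge1$, the coordinate $(Av)_j$ equals $v_j+v_0A_j$ plus terms of lower index. Since $v_0$ is a nonzero integer, summing over $v_j$ and averaging over $A_j$ gives Lebesgue measure in this coordinate. Doing so for $j=s-1,\dots,1$ yields
$$\int\Theta\le(1+\sqrt{2\pi}\,\sigma)(\sqrt{2\pi}\,\sigma)^{s-1}.$$
The Haar mean of the bound in (7) is thus at most $e^{-\gamma^2s/8}+6e^{-\gamma s/2}$.

It remains to show that $A=A_\omega$ equidistributes. The logarithm identifies $\mathcal G$ with $\mathbb R^{s-1}$. It maps $\mathcal G_{\mathbb Z}$ to the lattice generated by $\log(1-x^k)$ for $1\le k<s$, and these vectors have rational coordinates. By (6),
$$c_k=\omega g_k+o(1),\qquad g_k=\frac{R^{d+2}}{4(2\pi)^d}\,F(kR),\qquad F(x)=\int_{|u|\le1}(1-|u|^2)\cos(xu_d)\,du ,$$
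where $du$ is Lebesgue measure.

All even Taylor coefficients of $F$ are nonzero. So for a nonzero rational vector $(r_k)$, the entire function $R\mapsto\sum_kr_kF(kR)$ is not identically zero, by the Vandermonde determinant in the numbers $k^2$. Outside a countable set of $R$, the $g_k$ are therefore rationally independent. Every nontrivial character of the torus $\mathcal G/\mathcal G_{\mathbb Z}$ then has mean zero along $A_\omega$. Weyl's criterion gives equidistribution.

(b) Consider $k$ consecutive sites of a row, and let $Z_j=\lfloor X_j\rfloor$. Given the past, the $X_j$ have joint differential entropy $k\gamma$, and their fractional parts have differential entropy at most $0$. So the $Z_j$ have joint entropy at least $k\gamma$ given the past and these fractional parts. By the chain rule and stationarity, letting $k\to\infty$,
$$H\big(Z_0\mid\text{past},\ X_0,\dots,X_{s-1}\bmod1\big)\ge\gamma .$$
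The difference between $Z_0$ and the integer part of the prediction of $X_0$ has second moment at most $2(1+\sigma^2)$. An integer variable with second moment $u$ has entropy at most $\frac12\log(2\pi e(u+1))$. Conditioning on whether an error occurs, we find that the entropy above is $O(\epsilon\log(2/\epsilon))$, where $\epsilon=\operatorname{err}_s$. Hence $\epsilon\ge c(\gamma)$. $\blacksquare$

## 6 Conclusion

We have located the threshold for removing integer outliers from a stationary Gaussian field. With generic gains and large spectral spread it is $\sigma=1/\sqrt{2\pi e}$, whatever the kernel, and it holds against an adaptive adversary who corrupts every observation. For regular spectra, including the Gaussian kernel, a polynomial-time algorithm reaches it.

The results are asymptotic, and we have not optimized the constants or tested the algorithm on receiver data. With unit gains we have proved the threshold only for tracking. Recovery of the whole field up to $\sigma_*$ in that case remains open.

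## References

[1] M. Lin, X. Song, Q. Qian, H. Li, L. Sun, S. Zhu, R. Jin. Robust Gaussian process regression for real-time high precision GPS signal enhancement. arXiv:1906.01095, 2019.

[2] P. Teunissen. The least-squares ambiguity decorrelation adjustment: a method for fast GPS integer ambiguity estimation. *J. Geodesy* 70, 1995.

[3] A. Hassibi, S. Boyd. Integer parameter estimation in linear models with applications to GPS. *IEEE Trans. Signal Process.* 46, 1998.

[4] P. Teunissen. ADOP based upper bounds for the bootstrapped and the least-squares ambiguity success rates. *Artificial Satellites* 35, 2000.

[5] D. Odijk, P. Teunissen. ADOP in closed form for a hierarchy of multi-frequency single-baseline GNSS models. *J. Geodesy* 82, 2008.

[6] O. Ordentlich, G. Tabak, P. Hanumolu, A. Singer, G. Wornell. A modulo-based architecture for analog-to-digital conversion. arXiv:1806.08968, 2018.

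[7] P. Boufounos. Universal rate-efficient scalar quantization. *IEEE Trans. Inf. Theory* 58, 2012.

[8] M. Fanuel, H. Tyagi. Denoising modulo samples: k-NN regression and tightness of SDP relaxation. arXiv:2009.04850, 2020.

[9] C. Garban, A. Sepúlveda. Statistical reconstruction of the Gaussian free field and KT transition. arXiv:2002.12284, 2020.

[10] G. Poltyrev. On coding without restrictions for the AWGN channel. *IEEE Trans. Inf. Theory* 40, 1994.

[11] H.-A. Loeliger. Averaging bounds for lattices and linear codes. *IEEE Trans. Inf. Theory* 43, 1997.

[12] L. Liu, Y. Yan, C. Ling, X. Wu. Construction of capacity-achieving lattice codes: polar lattices. arXiv:1411.0187, 2014.

[13] O. Shalvi, N. Sommer, M. Feder. Signal codes. arXiv:0806.4773, 2008.

[14] O. Regev, N. Stephens-Davidowitz. A reverse Minkowski theorem. *Ann. of Math.* 199, 2024.

[15] T. d'Orsi, G. Novikov, D. Steurer. Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774, 2020.

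[16] C. Thommesen. The existence of binary linear concatenated codes with Reed–Solomon outer codes which asymptotically meet the Gilbert–Varshamov bound. *IEEE Trans. Inf. Theory* 29, 1983.

[17] R. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[18] E. Tyrtyshnikov. A unifying approach to some old and new theorems on distribution and clustering. *Linear Algebra Appl.* 232, 1996.

[19] U. Fincke, M. Pohst. Improved methods for calculating vectors of short length in a lattice, including a complexity analysis. *Math. Comp.* 44, 1985.

[20] M. Kneser. Summenmengen in lokalkompakten abelschen Gruppen. *Math. Z.* 66, 1956.

[21] H. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* 117, 1967.

[22] H. Helson, D. Lowdenslager. Prediction theory and Fourier series in several variables. *Acta Math.* 99, 1958.

## A Proof of Lemma 1

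For a function $f\ge0$, the substitution $v=z/a$ gives
$$\mathbb E\sum_{z\ne0}\frac1a\,f\Big(\frac za\Big)=\int_{\mathbb R}f(v)\rho(v)\,dv,\qquad\rho(v)=\frac1{|v|}\sum_{z\ge1}q\Big(\frac z{|v|}\Big).$$
The value $\rho(v)$ is a Riemann sum for $\int q=1$ with mesh $1/|v|$. Hence $\rho(v)\to1$ as $|v|\to\infty$. Also $\rho\le a_+\sup q$. So there is $C=C(\eta,K,q)\ge1$ with
$$\rho(v)\,e^{1\{|v|\le K\}}\le e^\eta\big(1+Ce^{-v^2/2}\big).$$
Use the independence of the gains and expand the product over $i\in T$. The left side of the lemma is at most
$$e^{\eta|T|}\sum_{U\subseteq T}C^{|U|}\int_{\mathbb R^T}\exp\Big(-\frac12(v+b)^\top\Gamma(v+b)-\frac12v^\top I_Uv\Big)dv .$$
The exponent is a nonpositive quadratic function with Hessian $-(\Gamma+I_U)$. Each integral is therefore at most $(2\pi)^{|T|/2}\det(\Gamma+I_U)^{-1/2}$. $\blacksquare$

## B Proof of Lemma 2

Put $\ell=-\log S$. Let $\{u\}$ be an orthonormal eigenbasis of $P_T+I_U$, extended by zero to $\mathbb Z^d$. Write $\mathbb E_u$ for expectation under the probability measure $|\hat u(\theta)|^2d\theta$. Set
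$$\kappa_u=\log\mathbb E_ue^\ell,\qquad w_u=\|I_Uu\|^2,\qquad g=\sum_u(\kappa_u-\mathbb E_u\ell).$$
Jensen's inequality gives $g\ge0$.

The eigenvalue of $u$ is $e^{\kappa_u}+w_u$. Since $\sum_u|\hat u|^2\equiv|T|$, we have $\sum_u\mathbb E_u\ell=-|T|\log\sigma^2$. Using $\log(1+wx)\ge w\log(1+x)$ for $w\in[0,1]$, we obtain
$$\Delta(T,U)=g+\sum_u\log(1+w_ue^{-\kappa_u})\ge g+\sum_uw_u(-\kappa_u)_+\ge0.\tag{8}$$
This is the first bound.

Since $2x_+\le e^x$,
$$\mathbb E_u|\ell-\kappa_u|=\kappa_u-\mathbb E_u\ell+2\,\mathbb E_u(\ell-\kappa_u)_+\le\kappa_u-\mathbb E_u\ell+1 .$$
For $\lambda\in\mathbb R$, let $\Pi_\lambda$ be the projection onto the frequencies $E_\lambda=\{\ell<\lambda\}$, and let $R_\lambda=\sum_{\kappa_u<\lambda}uu^\top$. In the Hilbert–Schmidt norm,
$$\|\Pi_\lambda I_T-R_\lambda\|^2=\sum_u\mathbb E_u\big|1\{\ell<\lambda\}-1\{\kappa_u<\lambda\}\big| .$$
Integrating over $\lambda$ gives
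$$\int_{\mathbb R}\|\Pi_\lambda I_T-R_\lambda\|^2d\lambda=\sum_u\mathbb E_u|\ell-\kappa_u|\le g+|T|.\tag{9}$$

For the second bound, let $T^c=\mathbb Z^d\setminus T$. Parseval's identity gives
$$\|I_{T^c}\Pi_\lambda I_T\|^2=\int|\hat1_T(t)|^2\big(|E_\lambda|-|E_\lambda\cap(E_\lambda+t)|\big)dt=\frac12\int|\hat1_T(t)|^2\,\big|E_\lambda\triangle(E_\lambda+t)\big|\,dt .$$
The integral of this quantity over $\lambda$ is $\operatorname{cut}(T)$. Since $I_{T^c}R_\lambda=0$, inequalities (8) and (9) yield $\operatorname{cut}(T)\le\Delta(T,U)+|T|$.

For the third bound, write $\Pi_\lambda I_U=R_\lambda I_U+(\Pi_\lambda I_T-R_\lambda)I_U$. Taking squared norms,
$$|U|\,|E_\lambda|\le2\sum_{\kappa_u<\lambda}w_u+2\|\Pi_\lambda I_T-R_\lambda\|^2 .$$
Integrate over $\lambda<0$ and use (8) and (9):
$$|U|\int(\log S)_+\le2\sum_uw_u(-\kappa_u)_++2(g+|T|)\le2\big(\Delta(T,U)+|T|\big).$$

It remains to pass from $P$ to $Q^{-1}$. The matrix $(P_W)^{-1}$ is the covariance of $X_W$ given all other sites, so $Q^{-1}\preceq P_W$. Write $P_W=Q^{-1}+YY^\top$, and let $Y_T$ consist of the rows of $Y$ indexed by $T$.

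We have $((Q^{-1})_T+I_U)^{-1}\preceq((Q^{-1})_T)^{-1}$. The latter matrix, padded with zeros, is a conditional covariance of $X_W$ and so is at most $Q$. Hence
$$\frac{\det(P_T+I_U)}{\det((Q^{-1})_T+I_U)}=\det\Big(I+Y_T^\top\big((Q^{-1})_T+I_U\big)^{-1}Y_T\Big)\le\det(I+Y^\top QY)=\det P_W\det Q .$$
By Szegő's theorem for $S$ and $1/S$, the right side is $e^{o(m)}$. $\blacksquare$

## C Proof of Lemma 3

We use Kneser's inequality [20]: nonempty compact sets $E,F\subseteq\mathbb T^d$ satisfy $|E+F|\ge\min(1,|E|+|F|)$.

The function $\delta$ is continuous, even and subadditive, with $\delta(0)=0$. Jensen's inequality gives $\int\delta\ge V$. Fix an integer $k\ge32$, and let $F=\{\delta\le V/(2k)\}$.

Suppose $|F|\ge1/k$. Then the $k$-fold sumset of $F$ is compact and has full measure, so it is the whole torus. This forces $\delta\le V/2$ everywhere, a contradiction. Thus $|F|<1/k$.

We next use a trace argument of the kind in [21]. Let $G$ be the compression to $\mathbb R^W$ of the projection onto the frequencies $F$. Then $0\preceq G\preceq I$ and $\operatorname{tr}G\le m/k$. The span $\mathcal H$ of the eigenvectors with eigenvalue at least $1/2$ has dimension at most $2m/k$. If $\operatorname{cut}(T)\le Bm$ and $V\ge8k^2B$, then
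$$\operatorname{dist}(1_T,\mathcal H)^2\le2\langle1_T,(I-G)1_T\rangle=2\int_{F^c}|\hat1_T|^2\le\frac{8k}V\operatorname{cut}(T)\le\frac mk .$$

The ball of radius $\sqrt m$ in $\mathcal H$ has a $\sqrt{m/k}$-net with at most $(3\sqrt k)^{2m/k}$ points. Each such $1_T$ lies within $2\sqrt{m/k}$ of a net point. Two indicators assigned to the same point differ in at most $16m/k$ coordinates. With $h$ the binary entropy in nats, the number of sets $T$ is therefore at most
$$(3\sqrt k)^{2m/k}\,e^{m\,h(16/k)} .$$
This is at most $e^{\zeta m}$ once $k$ is large in terms of $\zeta$. $\blacksquare$

## D Proof of Lemma 5

**Step 1: prediction from the infinite past.** We use the factorization of [22]. Write $\log S=\log\sigma^2+\varphi+\bar\varphi$, where $\varphi$ collects the Fourier terms $e^{-\mathrm ik\cdot\theta}$ with $k$ lexicographically positive. By smoothness, $e^{\pm\varphi}$ have summable coefficients. These are supported on lexicographically nonnegative indices, and the constant terms are $1$.

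The filter $e^{-\varphi}$ therefore turns $X$ into white noise of variance $\sigma^2$ with the same past. A sum of lexicographically positive vectors is a multiple of $\mathbf e$ only if each summand is. So the coefficient of $e^{-\varphi}$ at $l\mathbf e$ is $A_l$.

Let $H$ be the $s\times s$ lower triangular Toeplitz matrix with entries $A_l$. It follows that $s$ consecutive sites of a row have precision matrix $\sigma^{-2}H^\top H$ given the past.

**Step 2: the clean set replaces the infinite past.** Let $t$ have density proportional to $\prod_j\cos^{2D}(t_j/2)$. Define $1/\tilde S(\theta)=\mathbb E[1/S(\theta+t)]$. This is a positive trigonometric polynomial of degree at most $D$ in each variable.

Each $t_j$ has density $O(\sqrt D\,e^{-Dt_j^2/4})$ on $[-\pi,\pi]$. So $\mathbb Ee^{L|t|}\le e^{\gamma/2}$ when $D\ge C_dL^2/\gamma^2$, and therefore
$$e^{-\gamma/2}S\le\tilde S\le e^{\gamma/2}S .$$

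Under $\tilde S$, the precision operator has range $D$. Hence $X_W$ is independent of the rest of the field given $X_{\partial W}$. Conditional covariances are monotone and homogeneous in the joint covariance. Passing from $S$ to $\tilde S$ and back gives
$$\Gamma^{-1}\preceq e^\gamma\operatorname{Cov}\big(X_J\mid\text{all sites outside }W\text{ and all earlier sites of }W\big).$$
This conditioning includes the whole past and the $s-|J|$ look-ahead sites outside $W$. By Step 1, and since $e^\gamma\sigma^2\le\sigma_0^2$,
$$\Gamma\succeq\Gamma^\circ_J,\qquad\Gamma^\circ=\sigma_0^{-2}H^\top H .$$
This proves the last claim of the lemma. It also reduces the determinant bound to the case of $\Gamma^\circ$.

**Step 3: the coefficients grow.** Let $f(\theta_d)$ be the average of $\log S$ over the other variables. It is even and nonincreasing on $[0,\pi]$. Integration by parts, with Lebesgue measure, gives
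$$c_k=\frac1\pi\int_0^\pi(-f'(u))\,\frac{\sin ku}k\,du .$$
Since $|\sin ku|\le k\sin u$ on $[0,\pi]$, we have $|c_k|\le\tau$.

Write $A(x)=e^{-\tau x}\sum_lB_lx^l$. Then $B_0=1$, and $|B_l|$ is at most the coefficient of $x^l$ in $\exp(\tau x^2/(1-x))$. For $1\le g\le s\le\sqrt\tau/2$,
$$\Big|\frac{g!\,A_g}{(-\tau)^g}-1\Big|\le\sum_{l\ge1}|B_l|\Big(\frac g\tau\Big)^l\le e^{g^2/(\tau-g)}-1\le\frac12 .$$
Hence $|A_g|\ge\frac12(\tau/g)^g\ge\tau^{g/2}$. Also $A_1=-\tau$.

**Step 4: the determinant.** Let $\xi\sim N(0,(\Gamma^\circ)^{-1})$ in $\mathbb R^s$, so that $H\xi\sim N(0,\sigma_0^2I)$. Observe $\xi_j$ exactly for $j\notin T$, and with independent unit Gaussian noise for $j\in U$. The conditional covariance of $\xi_T$ is then $(\Gamma^\circ_T+I_U)^{-1}$.

Its determinant is the product, over $j\in T$, of the variance of $\xi_j$ given these observations and all earlier coordinates. Each factor is at most $\sigma_0^2$. It is smaller in two disjoint cases.

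- Suppose $j$ is followed by a maximal gap of $g\ge1$ indices outside $T$. Then $(H\xi)_{j+g}$ equals $A_g\xi_j$ plus known terms. The factor is at most $\sigma_0^2/A_g^2\le\sigma_0^2\tau^{-g}$.
- Suppose $j+1\in U$. Then $(H\xi)_{j+1}$ plus the observation noise equals $-\tau\xi_j$ plus known terms. The factor is at most $(\sigma_0^2+1)/\tau^2\le\sigma_0^2/\tau$, because $1+\sigma_0^{-2}\le49\le\tau$.

Since $1\in T$, the gaps have total length $s-|T|$. Let $r=\#\{j\in U:j-1\in T\}$. Then
$$\det(\Gamma_T^\circ+I_U)^{-1/2}\le\sigma_0^{|T|}\,\tau^{-(s-|T|+r)/2}.$$
Each element of $U\setminus\{1\}$ not counted by $r$ has its predecessor outside $T$. Hence $|U\setminus\{1\}|\le r+s-|T|$, and the stated bound follows. $\blacksquare$
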